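\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathrm{Sparse}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\LARGE\bf On Rigid Sparsity Patterns and Separable Lyapunov Functions in Convex Design of Distributed Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of a sparse static gain $K=YX^{-1}$ through restrictions that are convex in the factors $(Y,X)$. Existing characterizations assume that the two factors are constrained separately. We treat arbitrary convex sets of factors, assuming only that their gains form a non-null subset of a sparsity subspace. We determine exactly the patterns for which every such set is contained in a restriction based on separable Lyapunov functions in fixed coordinates. The condition is combinatorial and can be checked in polynomial time. It holds, for instance, if the columns of the pattern are distinct or if every row is repeated. Whenever it fails, we construct convex restrictions of a different kind. For every pattern, we also find the largest dimension of a set in our class and all the sets that attain it. An example shows that one new restriction can be feasible for a family of plants that no finite list of separable restrictions covers.
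\end{abstract}

\section{Introduction}
In power grids, vehicle platoons and other networked systems, each actuator has access to only part of the state. For a static controller $u=Kx$, this limitation takes the form of a prescribed set of zero entries in $K$.

Such constraints make synthesis hard. Even stabilization by static output feedback is NP-hard \cite{lofberg,ahmadi}. For dynamic controllers, quadratic invariance is sufficient for convexity in the Youla parameter \cite{rotkowitz}, and a converse is known \cite{lessard}. For static controllers, one can solve a sequence of local convex approximations \cite{dinh}, or use clique decompositions to obtain sufficient linear matrix inequalities \cite{watanabe}.

The most common approach writes $K=YX^{-1}$, where $X^{-1}$ is a Lyapunov matrix, and imposes convex constraints on $(Y,X)$ that force $K$ to be sparse. Block-diagonal matrices $X$ were used in \cite{geromel}, and related conditions for output feedback appear in \cite{crusius,palacios}. Furieri, Zheng, Papachristodoulou and Kamgarpour \cite{furieri19} characterized the admissible pairs of sparsity patterns for $Y$ and $X$, a property they called sparsity invariance, and showed that all of them lead to separable Lyapunov functions. They later allowed dynamic factors and a fixed right multiplier \cite{furieri20}. Ferrante, Dabbene and Ravazzi \cite{ferrante} handled general gain subspaces by means of a nonsymmetric slack variable. The closest result to ours is due to Lee \cite[Theorem 3.1]{lee}: for subspaces $\mathcal S$ and $\mathcal X$, the set $\{(KX,X): K\in\mathcal S,\ X\in\mathcal X,\ X\succ0\}$ is convex if and only if $\mathcal SX$ does not depend on $X$.

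These characterizations concern product sets: every allowed $X$ is paired with every allowed $Y$, or with every allowed $K$. A general convex restriction may couple the two factors, so that the available Lyapunov functions change with the gain. The results above do not say whether separability is a consequence of convexity or only of the product form.

We answer this question for all convex sets of factors whose gains form a non-null subset of a sparsity subspace. First, in Section~\ref{se:main} we give a necessary and sufficient condition on the pattern, called \emph{rigidity}, under which every such set is contained in a separable one. For every other pattern we construct a set that is not. We also solve the corresponding problem for nonsymmetric slack variables. Second, we show that for every pattern the Lyapunov functions paired with almost any single gain are simultaneously separable. Third, in Section~\ref{se:dimension} we prove that the restriction proposed in \cite{furieri19} has the largest dimension in our class, and that up to coordinates it is the only maximal set that does. Section~\ref{se:network} applies the results to a mesh network. Methods that are convex in variables other than $(Y,X)$ are outside our scope.

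\section{Preliminaries}
This section fixes the notation, recalls the control problem and defines the restrictions to be classified.

\subsection{Notation and sparsity structures}
The standard basis vectors are $e_j$, the identity is $I_n$, and $1_{m\times n}$ is the matrix of ones. The relation $X\succ0$ includes symmetry. For $T\in\{0,1\}^{m\times n}$, we write $\Sp(T)$ for the space of real matrices that vanish wherever $T$ does, and $|T|$ for the number of ones in $T$. Binary matrices are compared entrywise and multiplied in the Boolean sense. We assume $T\neq0$ throughout.

An index $j$ is \emph{visible} to row $i$ if $T_{ij}=1$ and \emph{hidden} otherwise. Let
\[
\cV_i=\operatorname{span}\{e_j: T_{ij}=1\}\subseteq\R^n .
\]
We use two binary matrices from \cite{furieri19}. We set $(R_T)_{jl}=1$ if and only if $T_{ij}\le T_{il}$ for all $i$, and $(R_T^\star)_{jl}=1$ if and only if columns $j$ and $l$ of $T$ are equal. The indices split into $r$ \emph{groups} of equal columns, of sizes $n_1,\dots,n_r$, and $\Sp(R_T^\star)$ consists of the matrices that are block-diagonal with respect to the groups. For $E\in\R^{n\times n}$, inspection of the entries gives
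\begin{equation}\label{eq:algebra}
E\cV_i\subseteq\cV_i\ \ \forall i\iff E^\tr\in\Sp(R_T)\iff \Sp(T)E^\tr\subseteq\Sp(T).
\end{equation}
In particular, $\Sp(R_T)$ is closed under products and inverses.

\subsection{Problem statement}
Consider the plant
\[
\dot x=Ax+Bu+Hw,\qquad z=Cx+Du,
\]
with $x\in\R^n$ and $u\in\R^m$, and a pattern $S\in\{0,1\}^{m\times n}$. Problem $\cP_K$ asks for a gain $K\in\Sp(S)$ that makes $A+BK$ Hurwitz and minimizes the squared $\mathcal H_2$ norm from $w$ to $z$. By the substitution $Y=KX$ \cite{boyd}, its infimum equals that of
\begin{align}
\operatorname*{minimize}_{X,Y,Z}\quad&\operatorname{Tr}\big(CXC^\tr+DYC^\tr+CY^\tr D^\tr+DZD^\tr\big)\label{eq:cost}\\
\text{subject to}\quad&\begin{bmatrix}Z&Y\\Y^\tr&X\end{bmatrix}\succeq0,\quad X\succ0,\label{eq:Z}\\
&AX+XA^\tr+BY+Y^\tr B^\tr+HH^\tr\prec0,\label{eq:lyap}\\
&YX^{-1}\in\Sp(S).\nonumber
\end{align}
Only the last constraint is nonconvex.

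\subsection{A general class of convex restrictions}
A \emph{factor set} is a nonempty convex set $\Omega$ of pairs $(Y,X)\in\R^{m\times n}\times\R^{n\times n}$ with $X\succ0$. If $X$ is only required to be invertible, as with slack variables \cite{ferrante}, we call $\Omega$ a \emph{slack set}. Thus every factor set is a slack set. The gains of $\Omega$ are
\[
\cK(\Omega)=\{YX^{-1}:(Y,X)\in\Omega\}.
\]
Each factor set with $\cK(\Omega)\subseteq\Sp(S)$ gives a convex restriction of $\cP_K$:
\[
\boxed{\ \textbf{Problem }\cP_\Omega:\quad\text{minimize \eqref{eq:cost} subject to \eqref{eq:Z}, \eqref{eq:lyap} and }(Y,X)\in\Omega.\ }
\]
The set $\Omega$ may be bounded, may depend on the plant, and may be the projection of a convex set in more variables.

Some assumption on the gains is needed to say anything about $X$, since $\{(K_0X,X):X\succ0\}$ is a factor set for every fixed $K_0$.

\begin{definition}
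A slack set $\Omega$ \emph{fills} $T$ if $\cK(\Omega)\subseteq\Sp(T)$ and $\cK(\Omega)$ is not a Lebesgue null subset of $\Sp(T)$. It is \emph{decoupled} (for $T$) if the subspace $\Sp(T)X$ is the same for all $(Y,X)\in\Omega$.
\end{definition}

For example, gains that form a small ball in $\Sp(T)$ suffice to fill $T$. Decoupling is the module condition of \cite{lee}. We address two questions about the factor sets that fill a pattern $T\le S$:
\begin{enumerate}
\item For which $T$ are all of them based on separable Lyapunov functions?
\item Which of them have the most degrees of freedom?
\end{enumerate}

\section{Convex Restrictions and Separable Lyapunov Functions}\label{se:main}
Here we answer the first question and interpret the answer in terms of Lyapunov functions.

\subsection{Rigidity of sparsity patterns}
We begin with a criterion that holds for all slack sets. Fix a \emph{base point} $\theta_0=(Y_0,X_0)\in\Omega$, and let $K_0=Y_0X_0^{-1}$ and $\cL=\operatorname{span}\Omega$. For $\theta=(Y,X)\in\cL$, define the linear maps
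\[
E(\theta)=X_0^{-\tr}X^\tr,\qquad \delta_i(\theta)=X_0^{-\tr}(Y-K_0X)^\tr e_i,\quad i=1,\dots,m.
\]
Whenever $X$ is invertible,
\begin{equation}\label{eq:row}
(YX^{-1})^\tr e_i=K_0^\tr e_i+E(\theta)^{-1}\delta_i(\theta).
\end{equation}

\begin{proposition}\label{pr:criterion}
A slack set $\Omega$ satisfies $\cK(\Omega)\subseteq\Sp(T)$ if and only if $K_0\in\Sp(T)$ and
\begin{equation}\label{eq:powers}
E(\theta)^k\delta_i(\theta)\in\cV_i\qquad\text{for all }\theta\in\cL,\text{ all }i\text{ and all }k\ge0.
\end{equation}
In that case $YX^{-1}\in\Sp(T)$ for every $(Y,X)\in\cL$ with $X$ invertible.
\end{proposition}
\begin{proof}
Sufficiency and the last claim follow from \eqref{eq:row}, because $E^{-1}$ is a polynomial in $E$. For necessity, the entries of $Y\operatorname{adj}(X)$ at the zeros of $T$ are homogeneous polynomials that vanish on $\Omega$. The cone generated by $\Omega$ is convex and has interior in $\cL$, so they vanish on $\cL$. Applying \eqref{eq:row} to $\theta_0+t\theta$ gives $(I_n+tE(\theta))^{-1}\delta_i(\theta)\in\cV_i$ for small $t$. Expanding in $t$ yields \eqref{eq:powers}.
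\end{proof}

The characterization of sparsity invariance in \cite[Theorem 1]{furieri19} is a special case. Take the target pattern $S$, the constraints $Y\in\Sp(T_0)$ and $X\in\Sp(R)$ with $R=R^\tr\ge I_n$, and the base point $(0,I_n)$. Then \eqref{eq:powers} reads $YX^k\in\Sp(S)$. Testing the nonnegative matrices $Y=T_0$ and $X=R$ shows that this is equivalent to $T_0R^{n-1}\le S$.

For a general set, \eqref{eq:powers} is a system of polynomial identities in an unknown subspace $\cL$. The following sets are its natural solutions.

\begin{definition}[Separable sets]
A \emph{frame} for $T$ is a pair $(\Phi,M)$ such that $\Phi\in\Sp(R_T)$ is invertible, $M\succ0$, and $M_{jl}=(I_n)_{jl}$ whenever $(R_T)_{jl}=1$. Its \emph{separable set} is
\[
\Omega_T(\Phi,M)=\big\{(\hat YM\Phi^\tr,\ \Phi M\hat X\Phi^\tr):\ \hat Y\in\Sp(T),\ \hat X\in\Sp(R_T^\star),\ \hat X\succ0,\ \hat XM=M\hat X\big\}.
\]
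\end{definition}

This is a factor set with gains $\hat Y\hat X^{-1}\Phi^{-1}$, which range over all of $\Sp(T)$. The choice $\Phi=M=I_n$ gives the optimized restriction of \cite{furieri19}. Every sparsity invariant pair $(T_0,R)$ defines a subset of $\Omega_T(I_n,I_n)$ with $T=T_0R^{n-1}\le S$, since $TR\le T$ and $R=R^\tr$ imply $R\le R_T^\star$.

\begin{definition}[Rigid patterns]\label{de:rigid}
Fix a row $i$, and write $j\preceq_i l$ if $T_{kj}\le T_{kl}$ for all $k\ne i$. An \emph{$i$-class} is a maximal set of indices whose columns agree outside row $i$. The relation $\preceq_i$ partially orders the $i$-classes. Let $p(\beta)$ be the number of indices in the class $\beta$ that are visible to row $i$.

The pattern $T$ is \emph{flexible} if, for some $i$, there is an $i$-class $\beta$ that contains an index hidden from row $i$ and satisfies one of the following:
\begin{itemize}
\item[(F1)] $|\beta|\ge3$ and $\sum_{\alpha\preceq_i\beta}p(\alpha)\ge2$;
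\item[(F2)] $|\beta|=2$ and $p(\alpha)+p(\beta)\ge3$ for some $i$-class $\alpha\prec_i\beta$.
\end{itemize}
Otherwise $T$ is \emph{rigid}.
\end{definition}

Rigidity can be checked in polynomial time, by deleting each row in turn and comparing columns. Our main result is the following. It is proved in the Appendix.

\begin{theorem}\label{th:main}
For $T\in\{0,1\}^{m\times n}$, the following statements are equivalent.
\begin{enumerate}
\item Every factor set that fills $T$ is contained in $\Omega_T(\Phi,M)$ for some frame $(\Phi,M)$.
\item Every factor set that fills $T$ is decoupled.
\item $T$ is rigid.
\end{enumerate}
Moreover, for every $T$, each $\Omega_T(\Phi,M)$ is maximal among the factor sets that fill $T$. Hence, if $T$ is rigid, the separable sets are exactly the maximal factor sets that fill $T$.
\end{theorem}

Thus, among sets that fill a rigid pattern, nothing is lost by the product form assumed in \cite{furieri19,lee}. For a flexible pattern, that form misses some restrictions. Both cases occur among standard information structures.

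\begin{corollary}\label{co:patterns}
\leavevmode
\begin{enumerate}
\item If the columns of $T$ are pairwise distinct, then $T$ is rigid.
\item If every row of $T$ occurs at least twice, then $T$ is rigid.
\item The output feedback pattern $[\,1_{m\times d}\ \ 0\,]$ with $1\le d<n$ is flexible if and only if $m=1$ and $d\ge2$.
\item The decentralized pattern $\operatorname{blkdiag}(1_{m_1\times n_1},\dots,1_{m_r\times n_r})$ is flexible if and only if there are $a\ne b$ with $m_a=1$, $\min(n_a,n_b)\ge2$ and $\max(n_a,n_b)\ge3$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) Each $i$-class has at most one visible and one hidden index, so (F1) and (F2) fail.

2) Both conditions require a visible $j$ and a hidden $l$ with $j\preceq_i l$. A second copy of row $i$ excludes this.

3) For $m\ge2$, use 2). For $m=1$ there is a single class, with size $n$ and $p=d$.

4) As in 2), only the row of a block $a$ with $m_a=1$ matters. Its classes are the column blocks. Block $a$ precedes all the others, which are hidden and mutually incomparable. For block $b\neq a$, condition (F1) means $n_b\ge3$ and $n_a\ge2$, while (F2) means $n_b=2$ and $n_a\ge3$.
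\end{proof}

Theorem~\ref{th:main} depends on $X$ being symmetric and positive definite. For slack sets the boundary is different, as we also prove in the Appendix.

\begin{proposition}\label{pr:slack}
Every slack set that fills $T$ is decoupled if and only if, for each row $i$ and each index $l$ hidden from it, at most one visible index $j$ satisfies $j\preceq_i l$.
\end{proposition}

Under this condition, which holds when every row is repeated, each slack set that fills $T$ lies in $\Sp(T)X_0\times\Sp(R_T)X_0$ for some $X_0$. This is the structure of \cite{ferrante}, with a fixed right factor as in \cite{furieri20} and \cite[Proposition 4.1]{lee}.

\subsection{Separable Lyapunov functions and feasibility}
Given a frame, let $\xi=M^{-1/2}\Phi^{-1}x$, and split $\xi$ into subvectors $\xi_1,\dots,\xi_r$ according to the groups. We call $P\succ0$ \emph{separable in the frame} if
\[
x^\tr Px=\xi^\tr\hat P\xi=\sum_{a=1}^r\xi_a^\tr\hat P_a\xi_a
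\]
for some symmetric $\hat P\in\Sp(R_T^\star)$ that commutes with $M$. Any single $P$ is separable in some frame, by Lemma~\ref{le:frame}. The point of the next theorem is that one frame serves a whole family.

\begin{theorem}\label{th:lyap}
Let $T\le S$, and let $\Omega$ be a factor set that fills $T$.
\begin{enumerate}
\item For any frame, $\cP_{\Omega_T(\Phi,M)}$ is feasible if and only if some $K\in\Sp(T)$ and some $P$ separable in that frame satisfy
\begin{equation}\label{eq:P}
(A+BK)^\tr P+P(A+BK)+PHH^\tr P\prec0.
\end{equation}
\item If $T$ is rigid, there is one frame in which $X^{-1}$ is separable for all $(Y,X)\in\Omega$. For every plant, the infimum of $\cP_{\Omega_T(\Phi,M)}$ for this frame is at most that of $\cP_\Omega$.
\item For any $T$ and almost every $K\in\cK(\Omega)$, there is a frame, depending on $K$, in which $X^{-1}$ is separable for all $X$ with $(KX,X)\in\Omega$.
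\end{enumerate}
\end{theorem}
\begin{proof}
If $\hat X$ commutes with $M$, then $(\Phi M\hat X\Phi^\tr)^{-1}=\Phi^{-\tr}M^{-1/2}\hat X^{-1}M^{-1/2}\Phi^{-1}$. So $X$ occurs in $\Omega_T(\Phi,M)$ exactly when $X^{-1}$ is separable in the frame. Each such $X$ is paired with every gain in $\Sp(T)$. A congruence with $P=X^{-1}$ turns \eqref{eq:lyap} into \eqref{eq:P}, and \eqref{eq:Z} holds for large $Z$. This proves 1), and 2) follows from Theorem~\ref{th:main}.

For 3), by Lemma~\ref{le:regular} almost every $K\in\cK(\Omega)$ is the gain of a regular base point. Every $\theta=(KX,X)\in\Omega$ then has $\delta_i(\theta)=0$ for all $i$, so $X_0^{-1}X$ preserves every $\cV_i$. Lemma~\ref{le:frame} supplies the frame.
\end{proof}

For flexible patterns, letting the frame move with the gain can restore feasibility.

\begin{example}[A coupled restriction]\label{ex:coupled}
Let $S=[\,1\ 1\ 0\,]$, and let $\Omega^\circ$ consist of the pairs
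\[
Y=\begin{bmatrix}y_1&y_2&0\end{bmatrix},\qquad
X=\begin{bmatrix}t&0&-y_2\\0&t&y_1\\-y_2&y_1&s\end{bmatrix}\succ0 .
\]
Since $YX=tY$, the gain is $Y/t$, and $\cK(\Omega^\circ)=\Sp(S)$. The matrices $X$ include $I_3$ and generate the algebra $\R^{3\times3}$. Hence no change of coordinates splits all of these Lyapunov functions into two or more addends.

For $\varepsilon>0$, let $\Theta=\operatorname{diag}(\varepsilon,\varepsilon,1)$ and
\[
A=\Theta\begin{bmatrix}-2&1&1\\9&2&-3\\-3&1&1\end{bmatrix}\Theta^{-1},\qquad
B=\Theta\begin{bmatrix}0\\6\\-2\end{bmatrix},\qquad H=\Theta .
\]
With $y_1=y_2=-\varepsilon$, $t=\varepsilon^2$ and $s=3$, we have $X\succ0$ and
\[
AX+BY=\Theta\begin{bmatrix}-1&0&0\\0&-1&-2\\0&2&-1\end{bmatrix}\Theta .
\]
The left side of \eqref{eq:lyap} is therefore $-\Theta^2$, and $\cP_{\Omega^\circ}$ is feasible for every $\varepsilon>0$.

Now consider a separable set with $T\le S$. For $K=[\,k_1\ k_2\ 0\,]$,
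\[
\operatorname{Tr}(A+BK)=1+6\varepsilon k_2,\qquad \det(A+BK)=5(1+2\varepsilon k_1).
\]
Stability requires $k_1k_2\ne0$, so only $T=S$ can be feasible. On $\Omega_S(\Phi,M)$ the plane $X\cV_1$ is fixed. Its normal $Pe_3$ is thus a positive multiple of a fixed vector $[\,\ell_1\ \ell_2\ 1\,]^\tr$, and the $(3,3)$ entry of \eqref{eq:P} requires
\[
1+\varepsilon(\ell_1-3\ell_2)<0 .
\]
For $\Phi=M=I_3$ we have $\ell_1=\ell_2=0$, so every restriction in \cite{furieri19} is infeasible for every $\varepsilon>0$. Furthermore, any finite list of separable sets is entirely infeasible once $\varepsilon$ is small enough.
\end{example}

\section{Restrictions of Largest Dimension}\label{se:dimension}
By \cite[Proposition 1]{furieri19}, $R_T^\star$ is the best symmetric pattern $R\geq I_n$ for $X$ among those with $TR^{n-1}\le T$. The next result compares it with all factor sets that fill $T$, whether $T$ is rigid or flexible. The proof is in the Appendix.

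\begin{proposition}\label{pr:dimension}
If a factor set $\Omega$ fills $T$, then
\[
\dim\operatorname{span}\Omega\le|T|+\sum_{a=1}^r\frac{n_a(n_a+1)}2 .
\]
Equality holds if and only if $\operatorname{span}\Omega=\operatorname{span}\Omega_T(\Phi,I_n)$ for some invertible $\Phi\in\Sp(R_T)$.
\end{proposition}

Both a matrix $M\ne I_n$ and a failure of decoupling therefore cost degrees of freedom. Dimension does not rank performance on a given plant. In Example~\ref{ex:coupled}, a restriction of dimension $4$ is feasible while one of the largest dimension, $6$, is not.

\section{Network Example}\label{se:network}
Consider the nearest-neighbour information structure used in \cite{furieri19}. The nodes form an $N\times N$ mesh with $N\ge2$. Each node has two states and one input, and measures its own states and those of its neighbours. Let $T=S$ be the resulting pattern.

Both columns of a node equal the indicator vector of its closed neighbourhood. The mesh has no triangles and has minimum degree two, so no closed neighbourhood contains another. Columns of different nodes thus differ in at least two rows, and remain distinct when one row is deleted. Every $i$-class $\beta$ therefore has $|\beta|=2$ and $p(\beta)\in\{0,2\}$. A class with a hidden index has $p(\beta)=0$, so (F1) and (F2) fail and $T$ is rigid.

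We also have $R_T=R_T^\star=I_{N^2}\otimes1_{2\times2}$. Hence $\Phi$ is block-diagonal, and $M$ is any positive definite matrix with identity diagonal blocks. By Theorem~\ref{th:main}, every factor set that fills $T$ uses only matrices $X$ with blocks
\[
X_{ab}=\Phi_aM_{ab}\hat X_b\Phi_b^\tr,\qquad\text{where }\hat X_aM_{ab}=M_{ab}\hat X_b,
\]
for one fixed frame. In particular, if $M_{ab}$ is invertible, then $\hat X_a$ determines $\hat X_b$.

For $M=I_n$, every $\Phi$ gives the classical block-diagonal restriction. By Proposition~\ref{pr:dimension}, it is the only maximal factor set of largest dimension that fills $T$. For the $4\times4$ mesh this dimension is $128+48=176$.

\section{Conclusions}
We determined the sparsity patterns for which convexity in $(Y,X)$, together with a non-null set of gains, forces a restriction to lie in a separable one. For these patterns we listed all maximal restrictions of this kind, and for all other patterns we constructed exceptions.

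Two questions remain open. We have not listed the maximal factor sets for flexible patterns, where Theorem~\ref{th:lyap} and Proposition~\ref{pr:dimension} give only necessary conditions. It would also be useful to select a frame, or a coupled restriction, from the plant data without knowing a stabilizing gain.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\subsection{Proof of Theorem~\ref{th:main}}
We need four lemmas. The first identifies the decoupled sets.

\begin{lemma}\label{le:frame}
\leavevmode
\begin{enumerate}
\item Every $X_0\succ0$ equals $\Phi M\Phi^\tr$ for some frame.
\item Let $X_0=\Phi M\Phi^\tr$ for a frame, and let $X$ be symmetric. Then $X_0^{-1}X$ preserves every $\cV_i$ if and only if $X=\Phi M\hat X\Phi^\tr$ for a symmetric $\hat X\in\Sp(R_T^\star)$ that commutes with $M$. Consequently,
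\begin{equation}\label{eq:intrinsic}
\Omega_T(\Phi,M)=\{(Y,X): X\succ0,\ Y\in\Sp(T)X=\Sp(T)X_0\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Order the groups by entrywise comparison of their columns. For a group $a$, let $\cU_a$ be spanned by the $e_l$ with $l$ in a group $b\ge a$. Define $\cU_a'$ in the same way with $b>a$.

1) Use the inner product $u^\tr X_0v$. Let the columns of $\Gamma$ indexed by $a$ be an orthonormal basis of the orthogonal complement of $\cU_a'$ in $\cU_a$. Then $\Gamma^\tr\in\Sp(R_T)$, and $\Gamma$ is block-triangular with invertible diagonal blocks. The matrix $M=\Gamma^\tr X_0\Gamma$ has identity diagonal blocks. Its $(a,b)$ block vanishes for $b>a$, since $\cU_b\subseteq\cU_a'$. Take $\Phi=\Gamma^{-\tr}$.

2) Put $\hat X=M^{-1}\Phi^{-1}X\Phi^{-\tr}=\Phi^\tr(X_0^{-1}X)\Phi^{-\tr}$. By \eqref{eq:algebra}, $\Phi^\tr$ maps each $\cV_i$ onto itself. So $\hat X$ preserves all the $\cV_i$ if and only if $X_0^{-1}X$ does, which proves the ``if'' part.

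Conversely, suppose that $\hat X$ preserves all the $\cV_i$. By \eqref{eq:algebra}, it preserves $\cU_a$ and $\cU_a'$. It is self-adjoint for $u^\tr Mv$, so it preserves the $M$-orthogonal complement of $\cU_a'$ in $\cU_a$. By the definition of a frame, this complement is $\operatorname{span}\{e_j:j\in a\}$. Hence $\hat X\in\Sp(R_T^\star)$. Its diagonal blocks equal those of the symmetric matrix $M\hat X$, so $\hat X$ is symmetric and $M\hat X=(M\hat X)^\tr=\hat XM$.

Finally, $M\hat X=M^{1/2}\hat XM^{1/2}$, so $X\succ0$ if and only if $\hat X\succ0$. Together with $\Sp(T)X_0=\Sp(T)M\Phi^\tr$, this gives \eqref{eq:intrinsic}.
\end{proof}

Let $\Omega$ be a slack set with gains in $\Sp(T)$. Call a base point \emph{regular} if $\delta=(\delta_1,\dots,\delta_m)$ maps $\cL$ onto $\cV_1\times\dots\times\cV_m$. The next lemma measures the failure of decoupling by alternating forms. Such forms play a similar role in the theory of matrix spaces of bounded rank \cite{atkinson,pazzis}.

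\begin{lemma}\label{le:regular}
\leavevmode
\begin{enumerate}
\item The gains of the non-regular base points form a null subset of $\Sp(T)$. In particular, a set that fills $T$ has a regular base point.
\item At a regular base point, for each $(i,l)$ with $T_{il}=0$ there is an alternating bilinear form $\omega_{il}$ on $\cV_i$ such that
\[
e_l^\tr E(\theta)v=\omega_{il}(\delta_i(\theta),v)\qquad\text{for all }\theta\in\cL,\ v\in\cV_i.
\]
Thus $E(\theta)$ preserves $\cV_i$ whenever $\delta_i(\theta)=0$, and $\Omega$ is decoupled if and only if all the $\omega_{il}$ vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
1) By Proposition~\ref{pr:criterion}, $(Y,X)\mapsto YX^{-1}$ is a smooth map into $\Sp(T)$ on an open subset of $\cL$ that contains $\Omega$. By \eqref{eq:row}, its derivative at the base point is $\theta\mapsto[\,\delta_1(\theta)\cdots\delta_m(\theta)\,]^\tr$. By Sard's theorem, its critical values form a null set.

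2) By \eqref{eq:powers}, the quadratic form $e_l^\tr E(\theta)\delta_i(\theta)$ vanishes on $\cL$. Polarization gives
\[
e_l^\tr E(\theta)\delta_i(\theta')=-e_l^\tr E(\theta')\delta_i(\theta).
\]
The vector $\delta_i(\theta')$ ranges over $\cV_i$, and the right side vanishes when $\delta_i(\theta)=0$. So $\omega_{il}$ is well defined and alternating. By \eqref{eq:algebra}, $\Omega$ is decoupled if and only if $E(\theta)$ preserves all the $\cV_i$ for every $\theta\in\Omega$, or equivalently for every $\theta\in\cL$.
\end{proof}

We can now reduce the problem to a single row.

\begin{lemma}\label{le:reduction}
Some factor set fills $T$ without being decoupled if and only if there are a row $i$ and a linear map $F:\cV_i\to\R^{n\times n}$ such that:
\begin{itemize}
\item[(i)] $F(v)_{lj}=0$ for all $v$, unless $j\preceq_i l$;
\item[(ii)] $F(v)^kv\in\cV_i$ for all $v\in\cV_i$ and $k\ge0$;
\item[(iii)] $F(v)\cV_i\not\subseteq\cV_i$ for some $v$;
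\item[(iv)] all the $F(v)$ are self-adjoint for one inner product on $\R^n$.
\end{itemize}
The same equivalence holds for slack sets if (iv) is omitted.
\end{lemma}
\begin{proof}
Condition (i) says that $F(v)$ preserves $\cV_{i'}$ for every $i'\ne i$.

Suppose that $\Omega$ fills $T$ and is not decoupled. Choose a regular base point and $(i,l)$ with $\omega_{il}\ne0$. By regularity, there is a linear map $v\mapsto\theta(v)$ from $\cV_i$ to $\cL$ with $\delta_i(\theta(v))=v$ and $\delta_{i'}(\theta(v))=0$ for $i'\ne i$. Set $F(v)=E(\theta(v))$. Lemma~\ref{le:regular} gives (i) and (iii), and \eqref{eq:powers} gives (ii). For a factor set, $X_0F(v)$ is symmetric, which gives (iv).

Conversely, let $X_0$ be the Gram matrix of the inner product in (iv), or let $X_0=I_n$ in the slack case. For a small $\eta>0$, let $\Omega$ consist of the pairs
\[
Y=[\,d_1\cdots d_m\,]^\tr X_0,\qquad X=(I_n+F(d_i))^\tr X_0,\qquad d_k\in\cV_k,\quad\|d_i\|<\eta.
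\]
This set is convex, $X$ is invertible, and $X\succ0$ under (iv). Row $k$ of $YX^{-1}$ is the transpose of $(I_n+F(d_i))^{-1}d_k$. This vector lies in $\cV_k$, by (i) if $k\ne i$ and by (ii) if $k=i$. The derivative of the gain with respect to $(d_1,\dots,d_m)$ at the origin is an isomorphism onto $\Sp(T)$, so $\Omega$ fills $T$. By (iii), it is not decoupled.
\end{proof}

The last lemma is where positive definiteness matters. In it, ``invariant'', ``irreducible'' and ``composition factor'' refer to the family of all the operators $F(v)$.

\begin{lemma}\label{le:key}
Let $\cW=\cU+\cV$ be a Euclidean space. Let $F$ be a linear map from $\cV$ to the self-adjoint operators on $\cW$ such that $F(v)^kv\in\cV$ for all $v\in\cV$ and $k\ge0$. Suppose that $\cU$ is invariant and that one of the following holds:
\begin{itemize}
\item[(a)] $\dim\cU=1$;
\item[(b)] $\dim\cU=2$, $q:=\dim(\cU\cap\cV)\le1$, and every composition factor of $\cW/\cU$ has dimension at most $2-q$.
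\end{itemize}
Then $\cV$ is invariant.
\end{lemma}
\begin{proof}
\emph{Case (a).} We may assume $\cV\neq\cW$. Then $\cV=\nu^\perp$ and $\cU=\R u$ with $u\notin\cV$. We have $F(v)u=\lambda(v)u$ for a linear form $\lambda$. Replacing $F(v)$ by $F(v)-\lambda(v)I$ changes neither the hypotheses nor the conclusion, so assume $F(v)u=0$. The range of $F(v)$ then lies in $u^\perp$.

The orthogonal projection $v\mapsto x$ from $\cV$ to $u^\perp$ is bijective. Write $F_x$ for the restriction of $F(v)$ to $u^\perp$, and let $w$ be the projection of $\nu$ onto $u^\perp$. The hypothesis gives $\langle w,F_x^kx\rangle=0$ for $k\ge1$. Define a linear map $J$ on $u^\perp$ by $Jx=F_xw$. The cases $k=1,2$ read
\[
\langle Jx,x\rangle=0,\qquad\langle Jx,F_xx\rangle=0\qquad\text{for all }x\in u^\perp.
\]
The first identity says that $J$ is skew-adjoint. The second, at $x=w$, gives $Jw=0$. Differentiating the second in the direction $w$ therefore yields
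\[
\langle Jx,F_wx\rangle+\|Jx\|^2=0.
\]
Sum this over an orthonormal basis of $u^\perp$. The first terms add up to $\operatorname{Tr}(J^*F_w)$, which is zero because $J$ is skew-adjoint and $F_w$ is self-adjoint. Hence $J=0$. It follows that $F(v)\nu=0$ for all $v$, so $\cV$ is invariant.

\emph{Case (b).} Decompose $\cW$ orthogonally into irreducible invariant subspaces. By the Jordan--H\"older theorem, each has dimension at most two. To each summand attach the polynomial $\chi(s,v)=\det(sI-F(v))$ of the restricted operators.

On a line, $\chi$ is linear. On a plane, identified isometrically with $\mathbb C$, we have
\begin{equation}\label{eq:plane}
F(v)\zeta=\lambda(v)\zeta+\mu(v)\bar\zeta,
\end{equation}
with real-linear maps $\lambda:\cV\to\R$ and $\mu:\cV\to\mathbb C$. The map $\mu$ is onto, since otherwise the operators would share an eigenvector. So $\chi=(s-\lambda)^2-|\mu|^2$ is a quadratic form of rank three, and is irreducible.

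Two planes with the same $\chi$ have the same $\lambda$, and their maps $\mu$ differ by an orthogonal transformation of $\mathbb C$. The coordinate changes $\zeta\mapsto e^{\mathrm i\phi/2}\zeta$ and $\zeta\mapsto\bar\zeta$ replace $\mu$ by $e^{\mathrm i\phi}\mu$ and $\bar\mu$. We may thus assume that such planes have the same $\mu$.

Let $\cW_\chi$ be the sum of the summands with polynomial $\chi$, and let $\Pi_\chi$ be the orthogonal projection onto it. The distinct polynomials $\chi$ are irreducible and monic in $s$, so their pairwise resultants in $s$ are nonzero polynomials in $v$. Hence, for $v$ in a dense subset of $\cV$, the spectra of $F(v)$ on the different $\cW_\chi$ are disjoint. For such $v$, each $\Pi_\chi$ is a polynomial in $F(v)$, so $\Pi_\chi\cU\subseteq\cU$ and $\Pi_\chi v\in\cV$. By continuity, $\Pi_\chi\cV\subseteq\cV$. With $\cU_\chi=\cU\cap\cW_\chi$ and $\cV_\chi=\cV\cap\cW_\chi$, we obtain
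\begin{equation}\label{eq:split}
\cV=\bigoplus_\chi\cV_\chi,\qquad\cW_\chi=\cU_\chi+\cV_\chi,\qquad F(v)\Pi_\chi v\in\cV_\chi\quad\text{for all }v\in\cV.
\end{equation}

It suffices to show that each $\cV_\chi$ is invariant. This is clear if $\chi$ is linear, since $F(v)$ is then scalar on $\cW_\chi$. It is also clear if $\cU_\chi=0$, since then $\cV_\chi=\cW_\chi$. In the remaining case, $\chi$ is quadratic and $\cU_\chi=\cU$ is an irreducible plane.

If $q=1$, then $\cW/\cU$ has no composition factor of dimension two. So $\cW_\chi=\cU$, and $\cV_\chi=\R e$ is a line. Write $\Pi_\chi v=\tau(v)e$, where $\tau$ is a nonzero linear form. By \eqref{eq:split}, $F(v)e\in\R e$ whenever $\tau(v)\ne0$, and hence for all $v$.

If $q=0$, identify $\cW_\chi$ with $\mathbb C^h\oplus\mathbb C$, so that $\cU$ is the last summand and \eqref{eq:plane} holds in each coordinate. Then $\cV_\chi$ is the graph of a real-linear map $\Lambda\zeta=a^\tr\zeta+b^\tr\bar\zeta$ with $a,b\in\mathbb C^h$. Write $\Pi_\chi v=(\zeta,\Lambda\zeta)$, where $\zeta=\zeta(v)$ ranges over all of $\mathbb C^h$. By \eqref{eq:split}, $\mu\overline{\Lambda\zeta}=\Lambda(\mu\bar\zeta)$, that is,
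\[
\mu\cdot\big((\bar a-a)^\tr\bar\zeta+\bar b^\tr\zeta\big)=\bar\mu\cdot b^\tr\zeta .
\]
All four factors are linear forms in $v$ with complex coefficients. The forms $\mu$ and $\bar\mu$ are not proportional, because $\mu$ is onto. By unique factorization, there is $c\in\mathbb C$ with
\[
b^\tr\zeta=c\mu,\qquad(\bar a-a)^\tr\bar\zeta+\bar b^\tr\zeta=c\bar\mu .
\]
Suppose $c\ne0$. Then $\bar\mu=\bar b^\tr\bar\zeta/\bar c$, and the second equation makes $\bar b^\tr\zeta$ a conjugate-linear function of $\zeta$. This forces $b=0$, contradicting $c\mu\ne0$. So $c=0$, which gives $b=0$ and $a=\bar a$. Thus $\Lambda$ intertwines the operators \eqref{eq:plane}, and its graph is invariant.
\end{proof}

We now prove Theorem~\ref{th:main}.

\medskip
$1)\Leftrightarrow2)$: By \eqref{eq:intrinsic}, subsets of a separable set are decoupled. Conversely, let $\Omega$ be decoupled with gains in $\Sp(T)$. Choose a base point and a frame with $X_0=\Phi M\Phi^\tr$. Then \eqref{eq:intrinsic} gives $\Omega\subseteq\Omega_T(\Phi,M)$.

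\medskip
$3)\Rightarrow2)$: Let $T$ be rigid, and suppose that $i$ and $F$ satisfy (i)--(iv). Visibility, classes and their order refer to row $i$. For hidden $l$, the form $\omega_l(v,v')=e_l^\tr F(v)v'$ on $\cV_i$ is alternating by (ii). By (iii), some $\omega_l$ is nonzero. Let $\beta$ be minimal among the classes that contain a hidden $l$ with $\omega_l\neq0$, and define
\[
\cW_0=\operatorname{span}\{e_j:j\not\preceq_i\beta\},\qquad
\cW_1=\{x\in\R^n:x_l=0\text{ for all hidden }l\prec_i\beta\}.
\]
Then $\cW_0\subseteq\cW_1$, and $\cW_0$ is invariant by (i). If $l\prec_i\beta$ is hidden and $F(v)_{lj}\ne0$, then $j\preceq_i l$ by (i), and $j$ is hidden because $\omega_l=0$. So $\cW_1$ is invariant too. By (iv), the quotient $\cW=\cW_1/\cW_0$ can be identified with the invariant subspace $\cW_1\cap\cW_0^\perp$. The operators induced on $\cW$ are therefore self-adjoint for a common inner product.

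Identify the spaces
\[
\cU=\operatorname{span}\{e_j:j\in\beta\},\qquad\cV=\operatorname{span}\{e_j:j\text{ visible},\ j\preceq_i\beta\}
\]
with their images in $\cW$, and restrict the map $F$ to $\cV$. We have $\cW=\cU+\cV$ and $\dim(\cU\cap\cV)=p(\beta)<|\beta|$. Since $\cV$ is also the image of $\cV_i$, condition (ii) gives $F(v)^kv\in\cV$ in $\cW$. By (i), $\cU$ is invariant in $\cW$, and the operators on $\cW/\cU$ are block-triangular with diagonal blocks of sizes $p(\alpha)$, $\alpha\prec_i\beta$.

Take a hidden $l\in\beta$ with $\omega_l\ne0$. By (i), $\omega_l(\cdot,e_j)=0$ for every visible $j\not\preceq_i\beta$. Being alternating, $\omega_l$ must then be nonzero on $\cV\times\cV$. Hence $\cV$ is not invariant in $\cW$, and $\sum_{\alpha\preceq_i\beta}p(\alpha)=\dim\cV\ge2$.

Since (F1) fails, $|\beta|\le2$. If $|\beta|=1$, Lemma~\ref{le:key}(a) applies. If $|\beta|=2$, the failure of (F2) gives $p(\alpha)\le2-p(\beta)$ for all $\alpha\prec_i\beta$, and Lemma~\ref{le:key}(b) applies. In both cases $\cV$ is invariant, a contradiction. Lemma~\ref{le:reduction} now gives 2).

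\medskip
$2)\Rightarrow3)$: Let $T$ be flexible, with $i$ and $\beta$ as in Definition~\ref{de:rigid}. By Lemma~\ref{le:reduction}, it suffices to construct $F$ satisfying (i)--(iv).

\emph{Case (F1).} Choose distinct visible indices $j_1,j_2\preceq_i\beta$, with as many of them in $\beta$ as possible. Then choose distinct $l_1,l_2,l_3\in\beta$ such that $l_3$ is hidden and, for $k=1,2$, we have $l_k=j_k$ if $j_k\in\beta$ and $l_k$ is hidden otherwise. This is possible because $|\beta|\ge3$ and $\beta$ contains a hidden index.

Let $f_1,f_2,f_3$ be the standard basis of $\R^3$. Define $\iota:\R^3\to\R^n$ by $\iota f_k=e_{l_k}$. Define $\pi:\R^n\to\R^3$ by $\pi e_{l_k}=f_k$ for $k\le3$, by $\pi e_{j_k}=f_k$ for $k\le2$, and as zero on the other basis vectors. For $v\in\cV_i$, set
\[
F(v)=\iota\,G(v)\,\pi,\qquad
G(v)=\begin{bmatrix}0&0&-v_{j_2}\\0&0&v_{j_1}\\-v_{j_2}&v_{j_1}&0\end{bmatrix}.
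\]
The nonzero entries of $F(v)$ lie in rows $l\in\beta$ and columns $j\preceq_i\beta$, which gives (i). Since $\pi v=[\,v_{j_1}\ v_{j_2}\ 0\,]^\tr$, we have $F(v)v=0$, which gives (ii). The entry $F(v)_{l_3j_1}=-v_{j_2}$ gives (iii). Finally, $\pi\iota=I_3$, so $F(v)$ acts as $G(v)\oplus0$ on $\operatorname{im}\iota\oplus\ker\pi$, which gives (iv).

In the two remaining cases we define $F$ on a few coordinates in $\alpha\cup\beta$. It is understood that $F(v)$ depends only on those coordinates of $v$, and that its other rows and columns vanish.

\emph{Case (F2) with $p(\beta)=1$.} Let $x_1,x_2$ be two visible coordinates in $\alpha$. Let $x_3$ and $x_4$ be the visible and the hidden coordinate in $\beta$. Identify $(x_1,\dots,x_4)$ with
\[
Q=\begin{bmatrix}x_1&x_2+x_4\\x_2&x_3\end{bmatrix}.
\]
Vectors $v\in\cV_i$ correspond to symmetric matrices. Set $F(v)Q=vQ$. The first column of $vQ$ does not involve $x_3$ or $x_4$, which gives (i). The matrix $F(v)^kv=v^{k+1}$ is symmetric, which gives (ii). A product of symmetric matrices need not be symmetric, which gives (iii). Condition (iv) holds for the Frobenius inner product.

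\emph{Case (F2) with $p(\beta)=0$.} Consider pairs $(Q,y)$ with $Q=Q^\tr\in\R^{2\times2}$ and $y\in\R^2$. Identify the three free entries of $Q$ with three visible coordinates in $\alpha$, and the entries of $y-Qe_1$ with the two coordinates in $\beta$. Vectors in $\cV_i$ correspond to pairs $(v,ve_1)$. Set
\[
F(v)(Q,y)=\big(\tfrac12(vQ+Qv),\ vy\big).
\]
The first component depends only on $Q$, which gives (i). We have $F(v)^k(v,ve_1)=(v^{k+1},v^{k+1}e_1)$, which gives (ii). The hidden coordinates of $F(v)(Q,Qe_1)$ are $\frac12(vQ-Qv)e_1$. They are nonzero when $v$ and $Q$ do not commute, which gives (iii). Condition (iv) holds for the inner product $\operatorname{Tr}(QQ')+y^\tr y'$.

\medskip
\emph{Maximality.} Let $\Omega\supseteq\Omega_T(\Phi,M)$ be a factor set that fills $T$, and take the base point $(0,X_0)$ with $X_0=\Phi M\Phi^\tr$. The space $\cL$ contains $\Sp(T)X_0\times\{0\}$. So every element of $\cV_1\times\dots\times\cV_m$ equals $\delta(\theta)$ for some $\theta$ with $E(\theta)=0$. The base point is therefore regular, and all the forms $\omega_{il}$ vanish. Hence $\Omega$ is decoupled, and \eqref{eq:intrinsic} gives $\Omega=\Omega_T(\Phi,M)$. \qed

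\subsection{Proof of Proposition~\ref{pr:slack}}
We use Lemma~\ref{le:reduction} without (iv). If $F$ satisfies (i)--(iii), then for some hidden $l$ the form $\omega_l(v,v')=e_l^\tr F(v)v'$ on $\cV_i$ is alternating and nonzero. So $\omega_l(\cdot,e_j)\ne0$ for at least two visible $j$, and both satisfy $j\preceq_i l$ by (i). Conversely, given a hidden $l$ and distinct visible $j_1,j_2\preceq_i l$, set
\[
F(v)=e_l\,(v_{j_1}e_{j_2}-v_{j_2}e_{j_1})^\tr .
\]
Conditions (i) and (iii) are immediate, and $F(v)v=0$ gives (ii). \qed

\subsection{Proof of Proposition~\ref{pr:dimension}}
Choose a regular base point and a frame with $X_0=\Phi M\Phi^\tr$. The map $\delta$ has rank $|T|$. Each element of its kernel has the form $(K_0X,X)$, and by Lemma~\ref{le:regular} the matrix $X_0^{-1}X$ preserves every $\cV_i$. By Lemma~\ref{le:frame}, $X=\Phi M\hat X\Phi^\tr$ for a symmetric $\hat X\in\Sp(R_T^\star)$ that commutes with $M$. The kernel therefore has dimension at most $\sum_an_a(n_a+1)/2$. This proves the inequality, and the sets $\Omega_T(\Phi,I_n)$ attain it.

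Suppose that equality holds. Then every symmetric $\hat X\in\Sp(R_T^\star)$ occurs in the kernel. So $M$ commutes with all diagonal matrices, and $M=I_n$. For each $j$, the kernel contains an element $\theta_j$ with
\[
E(\theta_j)=N_j:=\Phi^{-\tr}e_je_j^\tr\Phi^\tr ,
\]
and $N_j$ preserves every $\cV_i$. For $\theta\in\cL$, apply \eqref{eq:powers} with $k=2$ to $\theta+t\theta_j$. The coefficient of $t$ gives
\[
E(\theta)N_j\delta_i(\theta)+N_jE(\theta)\delta_i(\theta)\in\cV_i .
\]
The second term lies in $\cV_i$ by \eqref{eq:powers} with $k=1$. Hence
\[
\big(e_j^\tr\Phi^\tr\delta_i(\theta)\big)\,E(\theta)\Phi^{-\tr}e_j\in\cV_i .
\]
If $T_{ij}=1$, the scalar factor is a nonzero linear form in $\theta$, by regularity. So $E(\theta)\Phi^{-\tr}e_j\in\cV_i$ on a dense subset of $\cL$, and thus on all of $\cL$. The vectors $\Phi^{-\tr}e_j$ with $T_{ij}=1$ span $\cV_i$, so $\Omega$ is decoupled. By \eqref{eq:intrinsic}, $\Omega\subseteq\Omega_T(\Phi,I_n)$, and the two spans coincide because they have the same dimension. \qed

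\end{document}
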